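\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{\mathsf{Tr}}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbf{R}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\title{One Nuclear Norm Nearly Matches Every Convex Spectral Regularizer for Approximate Recovery\\ from Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what can be recovered by minimizing a convex function of the singular values of several matrices, which are tied to the signal by fixed homogeneous linear constraints. Such programs are standard in matrix and tensor recovery, where they have been analyzed one design at a time. We show that any such program of size $N$ with $m$ Gaussian measurements is matched, up to an additive error $\delta$ on every signal of norm at most one, by least squares over a linear image of a single nuclear norm ball with $O(m\log^2 N/\delta^2)$ measurements. We then determine, up to polylogarithmic factors, the best sample complexity of polynomial-size programs in this class for Gaussian random tensors in any tensor network format with a bounded number of cores. The answer is a minimum cut. In particular, the square flattening is nearly optimal among these programs for Tucker and CP tensors. For dense cores and functions of boundedly many nuclear norms, the lower bound also holds for exact completion from random entries.
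\end{abstract}

\section{Problem, Notation and Background}

Proximal gradient methods and ADMM (\cite{parikh}) are practical for regularizers with a cheap proximal operator. For a convex function of the singular values of a matrix, this operator keeps the singular vectors and shrinks the singular values (\cite{lewis}). The basic example is soft thresholding,
$$\mathcal{D}_t(Y)=\sum_i(\sigma_i-t)_+\,u_iv_i^\top,\qquad Y=\sum_i\sigma_iu_iv_i^\top,\quad \sigma_1\ge\sigma_2\ge\dots,$$
which is the proximal operator of $t\|\cdot\|_*$ (\cite{cai}). \cite{zhouma} show that for a broad class of convex increasing $f$, the proximal operator of $f(\|\cdot\|_*)$ is also a soft thresholding, at a level found by binary search. With variable splitting, one may also apply such functions to many linear lifts of the signal, or to latent matrices that generate it. The choice of computable regularizers is therefore very large.

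In this note, we ask how much this freedom is worth statistically. Let $T\in\R^D$ be a signal (a matrix or tensor written as a vector), observed through $AT$ with $A\in\R^{m\times D}$. A \emph{spectral program} is a problem
\begin{equation}\label{prog}
\min_{X=(X_0,X_1,\dots,X_J)} h(X)\quad\text{subject to}\quad X\in E,\quad AX_0=AT.
\end{equation}
Here $X_0\in\R^{D\times1}$ is the estimate, $X_1,\dots,X_J$ are real matrices of any shapes, and $E$ is a linear subspace. The function $h$ is closed and convex, may take the value $+\infty$, and depends only on the singular values of each block. Both $h$ and $E$ are fixed before $T$ and $A$ are drawn. The \emph{size} $N$ is the total number of rows and columns of all the blocks, so $N>D$, and we put $\ell=2+\log N$. We write $\err(T,A)$ for the supremum of $\|X_0-T\|_2$ over the minimizers of \eqref{prog} with finite value, and set $\err=\infty$ if there are none. Thus $\err=0$ is exact recovery in the usual sense. Our question is how small $m$ can be for the \emph{best} choice of $h$ and $E$.

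Many special cases have been proposed. They include nuclear norm minimization (\cite{rfp}), the squared nuclear norm and spectral $k$-support norm that arise from dropout (\cite{cavazza,pal}), and nuclear norms of lifts of sparse low-rank matrices (\cite{richard}). All $l_p$ and group norms are included too, through blocks with one column. For tensors, examples are the sum of the nuclear norms of the unfoldings (\cite{gandy}), their log-sum-exp (\cite{zhang}), the latent nuclear norm (\cite{tomioka}) and the tensor train nuclear norm (\cite{bengua}). The design can matter a great deal. For tensors of order $K$, side $n$ and Tucker rank $r$, \cite{mu} prove that the sum of nuclear norms needs $\Omega(rn^{K-1})$ Gaussian measurements, while the nuclear norm of the most nearly square flattening needs only $O(r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil})$. Both can be far above the $r^K+Knr$ parameters of the model.

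We next fix notation and record the published results that we use. Throughout, $g$ is a standard Gaussian vector, a Gaussian matrix has independent standard normal entries, and $C$ is an absolute constant that may change from line to line. The operator and Schatten norms are $\|\cdot\|$ and $\|\cdot\|_{S_p}$, and $w(\mathcal{C})=\ex\sup_{U\in\mathcal{C}}\langle g,U\rangle$ is the Gaussian width. A \emph{pencil} is a linear map $B(\theta)=\sum_{\alpha=1}^D\theta_\alpha B_\alpha$ from $\R^D$ to matrices. Its size is the number of rows plus columns, its adjoint is $B^*(W)=(\langle B_\alpha,W\rangle)_\alpha$, and we put
$$v(B)=\max\Big\{\Big\|\sum_\alpha B_\alpha B_\alpha^\top\Big\|,\ \Big\|\sum_\alpha B_\alpha^\top B_\alpha\Big\|\Big\}^{1/2}.$$

\begin{lem}\label{tools}
Let $p\ge2$ and let $A$ be an $m\times D$ Gaussian matrix. For a random matrix $Y$, let $v_p(Y)$ be the larger of $\|(\ex YY^\top)^{1/2}\|_{S_p}$ and $\|(\ex Y^\top Y)^{1/2}\|_{S_p}$.
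\begin{enumerate}
\item[(i)] [\cite{lpp,buchholz}] Every pencil satisfies $(\ex\|B(g)\|_{S_p}^p)^{1/p}\le C\sqrt p\,v_p(B(g))$.
\item[(ii)] [\cite{jz}, Theorem 0.4] If $Y=\sum_iY_i$ is a sum of independent centered random matrices, then
$(\ex\|Y\|_{S_p}^p)^{1/p}\le C\sqrt p\,v_p(Y)+Cp\,(\sum_i\ex\|Y_i\|_{S_p}^p)^{1/p}$.
\item[(iii)] [\cite{gordon}] If $\mathcal{C}$ is a symmetric subset of the Euclidean ball of radius $\rho$, then
$\ex\min_{\|y\|_2=1}\sup_{U\in\mathcal{C}}\langle y,AU\rangle\ge w(\mathcal{C})-\rho\sqrt m$.
\item[(iv)] [\cite{liaw}] Every bounded $\mathcal{S}\subseteq\R^D$ satisfies
$$\ex\sup_{U\in\mathcal{S}}\big|\|AU\|_2-\sqrt m\|U\|_2\big|\le C\ex\sup_{U\in\mathcal{S}}|\langle g,U\rangle|.$$
\item[(v)] [\cite{cw}] If $P$ is a vector-valued polynomial of degree at most $q$ and $|\cdot|$ is a seminorm, then $(\ex|P(g)|)^{1/q}\prob(|P(g)|\le1)\le Cq$.
\end{enumerate}
\end{lem}

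What has been missing is a theory of the whole class \eqref{prog}. The lower bounds of \cite{oymak}, \cite{mu} and \cite{kliesch} control a combination of norms through the individual norms in it, so they leave open what a new lift or a new latent variable might achieve. The square flattening is an example of such a gain. For third-order tensors, \cite{barak} give evidence for a barrier at $n^{3/2}$ samples, based on the sum-of-squares hierarchy and on the conjectured hardness of refuting random formulas. \cite{efremenko} prove a barrier for all linear lifts, but it concerns ranks and not recovery.

We prove that, for approximate recovery of signals of bounded norm from Gaussian measurements, every spectral program can be replaced by least squares over a linear image of \emph{one} nuclear norm ball (Theorem~\ref{main}). At fixed accuracy this costs a factor $O(\log^2N)$ in measurements, and no structural assumption on the signals is needed. Nonlinear functions, other shrinkage rules and coupling constraints can gain no more than that factor.

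This reduction lets us optimize over all spectral programs at once. For Gaussian random tensors in any network format with a bounded number of cores, the best sample complexity at polynomial size is, up to polylogarithmic factors, an explicit minimum cut $m^*$ (Theorem~\ref{mincut}). Below that range, no such program does appreciably better than the estimate $0$. Some values, for $r\le n$, are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Model & Parameters & $m^*$\\
\hline
CP rank $r$ & $Knr$ & $rn^{\lceil K/2\rceil}$\\
Tucker rank $r$ & $r^K+Knr$ & $r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil}$\\
Tensor train rank $r$ & $Knr^2$ & $rn^{\lceil K/2\rceil}$\\
Tensor ring rank $r$ & $Knr^2$ & $\min\{r^2n^{\lceil K/2\rceil},n^K\}$\\
Rank-$r$ matrix, about $s$ nonzero rows and columns & $2sr$ & $\min\{rn,s^2\}$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{completion} extends the lower bound to exact completion, for dense cores and functions of a bounded number of nuclear norms. None of these results uses a complexity assumption. They do not cover nonconvex or data-dependent regularizers, nor general semidefinite programs (see Remark~\ref{limits}).

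\section{Main Results}

A matrix of rank at most $N^2$ has $S_\ell$ norm at most $e^2$ times its operator norm. Hence Lemma~\ref{tools}(i) gives
\begin{equation}\label{nck}
\big(\ex\|B(g)\|^\ell\big)^{1/\ell}\le C\sqrt\ell\,v(B)\qquad\text{for every pencil $B$ of size at most $N^2$.}
\end{equation}
We begin with a standard factorization from the theory of this inequality (\cite{lpp}), whose short proof we include.

\begin{lem}\label{ellipsoid}
Let $M$ be a pencil, and let $\mu$ be the supremum of $\sum_\alpha\langle M_\alpha,B_\alpha\rangle$ over pencils $B$ of the same shape with $v(B)\le1$. There is $\Gamma\in\R^{D\times D}$ such that $\|\Gamma\|_F\le\mu$ and $\|M(\theta)\|_*\le\|\Gamma\theta\|_2$ for all $\theta$.
\end{lem}

\begin{proof}
The norm $v(B)$ is the larger of the operator norms of the horizontal and vertical concatenations of the $B_\alpha$. Its dual is therefore the infimal convolution of the two corresponding nuclear norms. That is, we can write $M=M'+M''$ with $\mu=\tr P+\tr Q$, where $P=(\sum_\alpha M'_\alpha M_\alpha'^\top)^{1/2}$ and $Q=(\sum_\alpha M_\alpha''^\top M''_\alpha)^{1/2}$. Taking inverses on the ranges, and using the H\"older and Cauchy--Schwarz inequalities,
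\begin{align*}
\|M(\theta)\|_*^2&\le\Big(\sqrt{\tr P}\,\|P^{-1/2}M'(\theta)\|_F+\sqrt{\tr Q}\,\|M''(\theta)Q^{-1/2}\|_F\Big)^2\\
&\le\mu\Big(\|P^{-1/2}M'(\theta)\|_F^2+\|M''(\theta)Q^{-1/2}\|_F^2\Big).
\end{align*}
The last expression is a positive semidefinite quadratic form in $\theta$ with trace $\mu(\tr P+\tr Q)=\mu^2$. Let $\Gamma$ be the square root of its matrix.
\end{proof}

The next lemma is the key step. It removes the subspace $E$ and the function $h$ while nearly preserving Gaussian width.

\begin{lem}\label{linearize}
Let $\mathcal{K}$ be a nonempty convex set of tuples $(X_0,\dots,X_J)$ of size $N$, membership in which depends only on the singular values of each block. Let $E$ be a subspace, and suppose that $\mathcal{C}=\{X_0: X\in\mathcal{K}\cap E\}$ is bounded. There is a pencil $B$ of size at most $N^2$, with $v(B)\le1$, such that
$$\mathcal{C}\subseteq\big\{B^*(W):\|W\|_*\le C\sqrt\ell\,w(\mathcal{C})\big\}.$$
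\end{lem}

\begin{proof}
Both $\mathcal{K}$ and $\mathcal{C}$ are symmetric. Put $\beta(g)=\sup_{U\in\mathcal{C}}\langle g,U\rangle$ and $\rho=\sup_{U\in\mathcal{C}}\|U\|_2$. The function $\beta$ is $\rho$-Lipschitz and $w(\mathcal{C})\ge\sqrt{2/\pi}\,\rho$. The Gaussian Poincar\'e inequality thus gives $\|\beta\|_{L_2}\le2w(\mathcal{C})$.

We first choose a dual certificate for each $g$. Let $V$ be the span of $\mathcal{K}$, so that the gauge of $\mathcal{K}$ is a seminorm on $V$. On $E\cap V$, the functional $X\mapsto\langle g,X_0\rangle$ is at most $\beta(g)$ times this gauge. By the Hahn--Banach theorem there is $F(g)\in V$ with
\begin{equation}\label{cert}
\langle F(g),X\rangle=\langle g,X_0\rangle\quad(X\in E\cap V),\qquad\quad
\langle F(g),X\rangle\le\beta(g)\quad(X\in\mathcal{K}).
\end{equation}
The pairs $(g,F)$ satisfying \eqref{cert} form a closed set with convex fibers, so the choice of least Frobenius norm is measurable. It grows at most linearly in $g$, because $\mathcal{K}$ is a neighborhood of $0$ in $V$. We can rotate the blocks of any $X\in\mathcal{K}$ to align them with those of $F(g)$ without leaving $\mathcal{K}$. Hence
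\begin{equation}\label{align}
\sum_j\sum_i\sigma_i(F_j(g))\,\sigma_i(X_j)\le\beta(g)\qquad(X\in\mathcal{K}).
\end{equation}

Next, we split the certificate into layers and keep the linear part of each. For $k$ from $1$ to the smaller dimension of block $j$, define
$$F_{jk}=\mathcal{D}_{\sigma_{k+1}(F_j)}(F_j)-\mathcal{D}_{\sigma_k(F_j)}(F_j),\qquad\delta_{jk}=\sigma_k(F_j)-\sigma_{k+1}(F_j),$$
where the list of singular values is extended by a zero. There are at most $N/2$ pairs $(j,k)$. We have $F_j=\sum_kF_{jk}$, $\|F_{jk}\|=\delta_{jk}$ and $\|F_{jk}\|_*=k\delta_{jk}$. Let $\ell'=\ell/(\ell-1)\le2$ and, with $C$ as in \eqref{nck}, set
$$M^{jk}(\theta)=\ex\big[\langle g,\theta\rangle F_{jk}(g)\big],\qquad\lambda_{jk}=C\sqrt\ell\,\|\delta_{jk}\|_{L_{\ell'}}.$$

We bound the pencil $M^{jk}$ in two ways. Take a unit vector $x$ and vectors $y_\alpha$ with $\sum_\alpha\|y_\alpha\|_2^2=1$. H\"older's inequality and \eqref{nck} give
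$$\sum_\alpha x^\top M^{jk}_\alpha y_\alpha\le\ex\Big[\delta_{jk}\Big\|\sum_\alpha g_\alpha y_\alpha\Big\|_2\Big]\le\lambda_{jk}.$$
The supremum of the left side is $\|\sum_\alpha M_\alpha^{jk}(M_\alpha^{jk})^\top\|^{1/2}$. The same argument applies to the transposes, so $v(M^{jk})\le\lambda_{jk}$. Also, any pencil $B'$ of the same shape with $v(B')\le1$ satisfies
$$\sum_\alpha\langle M^{jk}_\alpha,B'_\alpha\rangle=\ex\langle F_{jk}(g),B'(g)\rangle\le\ex\big[k\delta_{jk}\|B'(g)\|\big]\le k\lambda_{jk}.$$
Lemma~\ref{ellipsoid} then provides $\Gamma_{jk}$ with $\|\Gamma_{jk}\|_F\le k\lambda_{jk}$ and $\|M^{jk}(\theta)\|_*\le\|\Gamma_{jk}\theta\|_2$.

Let $B(\theta)$ be block diagonal, with the two blocks $M^{jk}(\theta)/\lambda_{jk}$ and $\Gamma_{jk}\theta/(k\lambda_{jk})$ for each pair $(j,k)$, both read as zero if $\lambda_{jk}=0$. Each block has size at most $N$, so $B$ has size at most $N^2$. A one-column pencil $\theta\mapsto\Gamma\theta$ has $v=\|\Gamma\|_F$, and $v$ of a block diagonal pencil is the maximum over its blocks. Hence $v(B)\le1$. By construction,
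\begin{equation}\label{dominate}
\max\big\{\|M^{jk}(\theta)\|,\ \|M^{jk}(\theta)\|_*/k\big\}\le\lambda_{jk}\|B(\theta)\|.
\end{equation}
The norm on the left is dual to the Ky Fan norm $\|\cdot\|_{(k)}=\sigma_1+\dots+\sigma_k$.

Finally, fix $X\in\mathcal{K}\cap E$ and $\theta\in\R^D$, and put $Y_{jk}=\delta_{jk}\|X_j\|_{(k)}$. By \eqref{cert} and \eqref{dominate},
$$\langle\theta,X_0\rangle=\ex\big[\langle g,\theta\rangle\langle F(g),X\rangle\big]=\sum_{j,k}\langle M^{jk}(\theta),X_j\rangle\le C\sqrt\ell\,\|B(\theta)\|\sum_{j,k}\|Y_{jk}\|_{L_{\ell'}}.$$
Summation by parts shows that $\sum_{j,k}Y_{jk}$ equals the left side of \eqref{align}. Hence $\sum_{j,k}Y_{jk}^{\ell'}\le\beta^{\ell'}$, and H\"older's inequality over the pairs $(j,k)$ yields
$$\sum_{j,k}\|Y_{jk}\|_{L_{\ell'}}\le N^{1/\ell}\Big(\ex\sum_{j,k}Y_{jk}^{\ell'}\Big)^{1/\ell'}\le e\|\beta\|_{L_2}\le2e\,w(\mathcal{C}).$$
We conclude that $\langle\theta,X_0\rangle\le C\sqrt\ell\,w(\mathcal{C})\|B(\theta)\|$ for every $\theta$. The right side is the support function of the compact convex set in the statement, so that set contains $X_0$.
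\end{proof}

\begin{rem}
Replacing a function of $g$ by its linear part is the Gaussian projection from the theory of $K$-convexity (\cite{pisier}). It is useful here because the identity in \eqref{cert} is linear in $g$, and so survives the projection.
\end{rem}

To apply Lemma~\ref{linearize}, we need to know that a successful program has sublevel sets of small width. This will follow from a variant of the Dvoretzky--Milman theorem on random projections.

\begin{lem}\label{wide}
Let $\mathcal{C}$ be a symmetric convex subset of the Euclidean ball of radius $2$ with $w(\mathcal{C})>31\sqrt m$. Let $\|T\|_2\le1$, and let $A$ be a Gaussian matrix with at most $m$ rows. With probability at least $1-e^{-m}$, some $U\in\mathcal{C}$ satisfies $\langle U,T\rangle=0$ and $AU=AT$.
\end{lem}

\begin{proof}
Let $\mathcal{C}'=\mathcal{C}\cap T^\perp$. We first show that $w(\mathcal{C})\le4+3w(\mathcal{C}')$. This is clear if $\mathcal{C}'=\mathcal{C}$. Otherwise, choose $U_0\in\mathcal{C}$ with $\langle U_0,T\rangle\ge\frac12\sup_{U\in\mathcal{C}}\langle U,T\rangle>0$. For each $U\in\mathcal{C}$ there is $a\in[-2,2]$ with $U-aU_0\perp T$, and then $(U-aU_0)/3\in\mathcal{C}'$. The claim follows, and so $w(\mathcal{C}')>9\sqrt m$.

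The function $\phi(A)=\min_{\|y\|_2=1}\sup_{U\in\mathcal{C}'}\langle y,AU\rangle$ is $2$-Lipschitz, and $\ex\phi>7\sqrt m$ by Lemma~\ref{tools}(iii). By Gaussian concentration, each of the events $\phi(A)\le3\sqrt m$ and $\|AT\|_2>3\sqrt m$ has probability at most $e^{-2m}$. Hence $\|AT\|_2<\phi(A)$ with probability at least $1-2e^{-2m}\ge1-e^{-m}$. The closure of the convex set $A\mathcal{C}'$ contains the ball of radius $\phi(A)$. So $A\mathcal{C}'$ contains the interior of that ball, and in particular it contains $AT$.
\end{proof}

\begin{algorithm}[tb]
\caption{Recovery with One Nuclear Norm}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a pencil $B$, a radius $\tau$, a matrix $A'$ and the data $y'=A'T$
\STATE {\bfseries Output:} an estimate $\hat T$
\STATE Find a minimizer $\hat W$ of $\frac12\|A'B^*(W)-y'\|_2^2$ subject to $\|W\|_*\le\tau$
\STATE Return $\hat T=B^*(\hat W)$
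\end{algorithmic}
\end{algorithm}

The replacement for a general spectral program is Algorithm~\ref{alg}. Its minimization has no coupling constraints, and each proximal gradient step for it is a single soft thresholding at a data-dependent level. We can now state the main result.

\begin{thm}\label{main}
Fix a spectral program of size $N$ and an integer $m\ge1$. There are a pencil $B$ of size at most $N^2$ with $v(B)\le1$, and a radius $\tau\le C\sqrt{m\ell}$, with the following properties. Let $\|T\|_2\le1$, and let $d(T)$ be the distance from $T$ to $\mathcal{N}=\{B^*(W):\|W\|_*\le\tau\}$.
\begin{enumerate}
\item[(a)] If $A$ is Gaussian with at most $m$ rows, then $\err(T,A)\ge d(T)$ with probability at least $1-e^{-m}$.
\item[(b)] If $A'$ is Gaussian with $m'$ rows, then Algorithm~\ref{alg} satisfies $\ex\|\hat T-T\|_2\le d(T)+C\ell\sqrt{m/m'}$.
\end{enumerate}
In particular, suppose that from $m$ Gaussian measurements the program has error at most $\varepsilon$ on $T$ with probability at least $1/2$. Then, for any $\delta>0$, Algorithm~\ref{alg} has expected error at most $\varepsilon+\delta$ on $T$ from $m'\ge Cm\ell^2/\delta^2$ measurements.
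\end{thm}

\begin{proof}
For $t\in\R$, let $\mathcal{K}_t=\{X:h(X)\le t,\ \|X_0\|_2\le2\}$ and $\mathcal{C}_t=\{X_0:X\in\mathcal{K}_t\cap E\}$. These sets increase with $t$. If $\mathcal{K}_t$ is nonempty, call $t$ \emph{low} when $w(\mathcal{C}_t)\le31\sqrt m$ and \emph{high} otherwise. Let $\mathcal{K}$ be the union of $\{0\}$ and the sets $\mathcal{K}_t$ with $t$ low. It satisfies the assumptions of Lemma~\ref{linearize}, and the associated set $\mathcal{C}$ has $w(\mathcal{C})\le31\sqrt m$ by monotone convergence. That lemma provides $B$ and $\tau\le C\sqrt{m\ell}$, not depending on $T$, with $\mathcal{C}\subseteq\mathcal{N}$.

We first prove (a). For each high $t$, Lemma~\ref{wide} applies to $\mathcal{C}_t$. The resulting events increase with $t$, so by continuity of measure they all hold together with probability at least $1-e^{-m}$. Assume that they do. Since $d(T)\le\|T\|_2$, we may also assume $\err(T,A)<\|T\|_2$. Then \eqref{prog} has a minimizer $X$ with a finite value $t$, and $\|X_0\|_2\le2$. If $t$ were high, there would be $X'\in E$ with $h(X')\le t$, $AX'_0=AT$ and $X'_0\perp T$. This $X'$ would be a minimizer with $\|X'_0-T\|_2\ge\|T\|_2$, a contradiction. Hence $t$ is low, $X_0\in\mathcal{N}$, and $\err(T,A)\ge d(T)$.

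Next, we prove (b). Let $\Delta$ be the supremum of $\big|\|A'U\|_2-\sqrt{m'}\|U\|_2\big|$ over $U\in\mathcal{N}-T$. By Lemma~\ref{tools}(iv) and \eqref{nck},
$$\ex\Delta\le C\big(\tau\ex\|B(g)\|+1\big)\le C\ell\sqrt m.$$
If $U^\circ$ is the point of $\mathcal{N}$ nearest to $T$, then
$$\sqrt{m'}\|\hat T-T\|_2\le\|A'(\hat T-T)\|_2+\Delta\le\|A'(U^\circ-T)\|_2+\Delta\le\sqrt{m'}\,d(T)+2\Delta,$$
which gives (b). For the last assertion, $e^{-m}<1/2$ and (a) imply $d(T)\le\varepsilon$.
\end{proof}

By Theorem~\ref{main}, a lower bound against all spectral programs needs only an upper bound on $\|B(T)\|$ for pencils with $v(B)\le1$. We now carry this out for tensor networks.

\begin{defn}\label{format}
A \emph{format} consists of cores $u=1,\dots,q$ and a finite family of bonds. Core $u$ has a length $n_u\ge1$ and a sparsity $s_u\in[1,n_u]$, and is \emph{dense} if $s_u=n_u$. Each bond $e$ is a nonempty set of cores and has an integer dimension $r_e\ge1$. For $b\in\prod_e[r_e]$, write $b^u=(b_e)_{e\ni u}$. The \emph{random tensor} of the format has $D=\prod_un_u$ entries
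$$T_{i_1\dots i_q}=\Big(\prod_er_e\Big)^{-1/2}\sum_b\prod_{u=1}^q\xi^u_{i_u}G^u_{i_u,b^u}.$$
Here all variables are independent, the $G$'s are standard normal, and $\xi^u_i$ equals $\sqrt{n_u/s_u}$ with probability $s_u/n_u$ and $0$ otherwise. For $S\subseteq[q]$, put $n_S=\prod_{u\in S}n_u$ and $s_S=\prod_{u\in S}s_u$, and let $r_S$ be the product of $r_e$ over the bonds that meet both $S$ and $S^c$. Empty products equal $1$. The \emph{minimum cut} is
$$m^*=\min_{S,Z\subseteq[q]}m(S,Z),\qquad m(S,Z)=s_Z\,r_S\max\{n_{S\setminus Z},\,n_{S^c\setminus Z}\}.$$
\end{defn}

Note that $m^*\le m(\emptyset,\emptyset)=D$. The CP format has one bond containing all $K$ cores. The Tucker format has an extra core of length $1$, joined to each of the others. Trains and rings have bonds along a path and a cycle, and a sparse low-rank matrix has two sparse cores and one bond. Minimizing $m(S,Z)$ in these cases gives the table in Section~1.

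\begin{lem}\label{moments}
The random tensor of a format satisfies $\ex TT^\top=I$ and $\ex\|T\|_2^4\le4^qD^2$. If all cores are dense, then also $\ex\langle T,\theta\rangle^4\le3^q\|\theta\|_2^4$ for every $\theta$.
\end{lem}

\begin{proof}
The products in Definition~\ref{format} are orthonormal as $(i,b)$ varies, which gives the first claim. Let $Y_u$ be the conditional expectation of $\|T\|_2^2$ given the cores after $u$, so that $Y_0=\|T\|_2^2$ and $Y_q=D$. Given those cores,
$$Y_{u-1}=\sum_{i=1}^{n_u}(\xi^u_i)^2(G^u_i)^\top HG^u_i,\qquad Y_u=n_u\tr H,$$
where $G^u_i$ is the $i$-th row of $G^u$ and $H\succeq0$ does not depend on $i$. We have $\ex(\xi_i^u)^4=n_u/s_u$ and $\ex(g^\top Hg)^2\le3(\tr H)^2$. So the conditional variance of $Y_{u-1}$ is at most $3Y_u^2/s_u$, and $\ex Y_{u-1}^2\le4\ex Y_u^2$. For the last claim, start from $Y_0=\langle T,\theta\rangle^2$. Each $Y_{u-1}$ is then a positive semidefinite quadratic form in the Gaussian core $u$, so $\ex Y_{u-1}^2\le3\ex Y_u^2$.
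\end{proof}

The next proof applies matrix moment inequalities to one core at a time, a technique from \cite{hp} and \cite{bandeira}. Each term that it produces turns out to be a cut of the network.

\begin{lem}\label{chaos}
Let $T$ be the random tensor of a format, let $N>D$, and let $B$ be a pencil of size at most $N^2$ with $v(B)\le1$. Then
$$\ex\|B(T)\|\le\Lambda:=(C\ell)^{3q/2}\sqrt{D/m^*}.$$
\end{lem}

\begin{proof}
First, consider one core, of length $n$ and sparsity $s$, with fixed matrix coefficients $H_{ia}$. Apply Lemma~\ref{tools}(ii) with $p=\ell$ to $Y_i=\xi_i\sum_aG_{ia}H_{ia}$. Bound each $\ex\|Y_i\|_{S_\ell}^\ell$ using $\xi_i\le\sqrt{n/s}$ and Lemma~\ref{tools}(i). This gives
\begin{equation}\label{onecore}
\Big(\ex\Big\|\sum_{i,a}\xi_iG_{ia}H_{ia}\Big\|_{S_\ell}^\ell\Big)^{1/\ell}\le C\ell^{3/2}\sum_\Theta\Big\|\sum_{i,a}H_{ia}\otimes\Theta_{ia}\Big\|_{S_\ell},
\end{equation}
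where, writing $\mathbf{e}$ for standard basis vectors, $\Theta$ runs over the four families
$$\mathbf{e}_i\otimes\mathbf{e}_a,\qquad\mathbf{e}_i^\top\otimes\mathbf{e}_a^\top,\qquad\sqrt{n/s}\;\mathbf{e}_i\mathbf{e}_i^\top\otimes\mathbf{e}_a,\qquad\sqrt{n/s}\;\mathbf{e}_i\mathbf{e}_i^\top\otimes\mathbf{e}_a^\top.$$
The first two families account for $v_\ell(\sum_iY_i)$. The last two produce block diagonal matrices, which account for the sum over $i$ of $\ell$-th powers.

Now apply \eqref{onecore} to the cores of $B(T)$ in turn, conditioning on the remaining cores and using Minkowski's inequality. This bounds $\ex\|B(T)\|$ by $(C\ell^{3/2})^q$ times a sum of $4^q$ Schatten norms of deterministic matrices. For one of these terms, let $S$ be the set of cores that use the first or third family, and $Z$ the set that use the third or fourth. Up to permutations of rows and columns, its matrix is $(\sum_iB_i\otimes\Psi_i)\otimes\bigotimes_eQ_e$, where $i=(i_1,\dots,i_q)$ and
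$$\Psi_i=\sqrt{n_Z/s_Z}\;\mathbf{e}_{i_Z}\mathbf{e}_{i_Z}^\top\otimes\mathbf{e}_{i_{S\setminus Z}}\mathbf{e}_{i_{S^c\setminus Z}}^\top,\qquad
Q_e=r_e^{-1/2}\sum_{a=1}^{r_e}\mathbf{e}_a^{\otimes|e\cap S|}\big(\mathbf{e}_a^{\otimes|e\setminus S|}\big)^\top.$$

If $e$ meets both $S$ and $S^c$, then $Q_e$ has $r_e$ nonzero singular values, all equal to $r_e^{-1/2}$. Otherwise $Q_e$ is a unit vector. Hence $\|\bigotimes_eQ_e\|_{S_\ell}=r_S^{1/\ell-1/2}$. Next,
$$\sum_i\Psi_i^\top\Psi_i=\frac{n_Z}{s_Z}\,n_{S\setminus Z}\,I,\qquad\sum_i\Psi_i\Psi_i^\top=\frac{n_Z}{s_Z}\,n_{S^c\setminus Z}\,I.$$
We use the inequality $\|\sum_iP_iR_i\|^2\le\|\sum_iP_iP_i^\top\|\,\|\sum_iR_i^\top R_i\|$, factoring $B_i\otimes\Psi_i$ both as $(B_i\otimes I)(I\otimes\Psi_i)$ and as $(I\otimes\Psi_i)(B_i\otimes I)$. Since $v(B)\le1$, we obtain
$$\Big\|\sum_iB_i\otimes\Psi_i\Big\|^2\le\frac{n_Z}{s_Z}\min\{n_{S\setminus Z},n_{S^c\setminus Z}\}=\frac{D\,r_S}{m(S,Z)}.$$
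This matrix has rank at most $N^2D\le N^3$. The term is therefore at most
$$e^3\sqrt D\;r_S^{1/\ell}\,m(S,Z)^{-1/2}\le e^3\sqrt D\;m(S,Z)^{1/\ell-1/2}\le e^3\sqrt D\,(m^*)^{1/\ell-1/2}\le e^4\sqrt{D/m^*},$$
where we used $r_S\le m(S,Z)$, then $\ell\ge2$, and then $m^*\le N$. Summing the $4^q$ terms proves the lemma.
\end{proof}

\begin{thm}\label{mincut}
Let $T$ be the random tensor of a format with $q$ cores, and let $A$ be an independent $m\times D$ Gaussian matrix.
\begin{enumerate}
\item[(a)] If a spectral program of size $N$ satisfies $\ex\min\{\err(T,A)^2,\|T\|_2^2\}\le(1-\eta)\ex\|T\|_2^2$ for some $\eta\in(0,1]$, then
$$m\ge\frac{\eta^4\,m^*}{(C\ell)^{3q+1}}.$$
\item[(b)] There is a spectral program of size at most $4D$, with $h(X)=\|X_1\|_*$, that recovers $T$ exactly with probability at least $1-C\sqrt{m^*\log(eD)/m}$. If all cores are dense, the logarithm can be omitted.
\end{enumerate}
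\end{thm}

\begin{proof}
We first prove (a). Put $R^2=3\cdot4^qD/\eta$ and $\bar m=\lceil3m/\eta\rceil$, so that $e^{-\bar m}\le\eta/3$. Apply Theorem~\ref{main}, with $\bar m$ in place of $m$, to the program with objective $h(RX)$. Its error on $T/R$ is $\err(T,A)/R$. For each $T$ with $\|T\|_2\le R$, it follows that with probability at least $1-\eta/3$,
$$\err(T,A)^2\ge\min_{U\in R\mathcal{N}}\|T-U\|_2^2\ge\|T\|_2^2-2R\tau\|B(T)\|.$$
By Lemma~\ref{moments}, $\ex\|T\|_2^2=D$, and the event $\|T\|_2>R$ contributes at most $4^qD^2/R^2=\eta D/3$ to this expectation. Lemma~\ref{chaos} now gives
$$\eta D\le\ex\big(\|T\|_2^2-\err(T,A)^2\big)_+\le\frac{\eta D}{3}+\frac{\eta D}{3}+2R\tau\Lambda.$$
Thus $\eta^2D^2\le36R^2\tau^2\Lambda^2$. Substituting $R$, $\Lambda$ and $\tau^2\le Cm\ell/\eta$ proves (a).

Part (b) follows the standard argument of \cite{rfp} and \cite{crpw}. Choose $(S,Z)$ attaining $m^*$. If all cores are dense we may take $Z=\emptyset$, since then $m(S,\emptyset)\le m(S,Z)$. For $U\in\R^D$, fix the indices in $Z$ and reshape each of the $n_Z$ slices into an $n_{S\setminus Z}\times n_{S^c\setminus Z}$ matrix. Let $\tilde U$ be the block diagonal matrix of these slices. The program minimizes $\|X_1\|_*$ on the subspace $X_1=\tilde X_0$.

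Once the indices of the cut bonds are fixed, the sum defining $T$ factors across $S$ and $S^c$. So each slice of $T$ has rank at most $r_S$. The expected number of nonzero slices is at most $s_Z$. Hence the rank $\bar r$ of $\tilde T$ satisfies $\ex\bar r\le s_Zr_S$.

Suppose recovery fails. Then some $U\ne0$ has $AU=0$ and $\|\tilde T+\tilde U\|_*\le\|\tilde T\|_*$. Write $\tilde U=H_1+H_2$, where $H_2$ is the compression of $\tilde U$ to the orthogonal complements of the column and row spaces of $\tilde T$. Then $H_1$ has rank at most $2\bar r$, and $\|\tilde T+\tilde U\|_*\ge\|\tilde T\|_*+\|H_2\|_*-\|H_1\|_*$. Hence $\|\tilde U\|_*\le2\|H_1\|_*\le\sqrt{8\bar r}\|U\|_2$. So $A$ vanishes at a point of $\mathcal{S}=\{U:\|U\|_2=1,\ \|\tilde U\|_*\le\sqrt{8\bar r}\}$. By Lemma~\ref{tools}(iv) and Markov's inequality, the probability of this, given $T$, is at most $C\sqrt{\bar r/m}\,\ex\|\tilde g\|$. Finally, $\|\tilde g\|$ is the largest of the norms of $n_Z$ Gaussian matrices, so
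$$\ex\|\tilde g\|\le\sqrt{n_{S\setminus Z}}+\sqrt{n_{S^c\setminus Z}}+\sqrt{2\log n_Z}.$$
Averaging over $T$ bounds the failure probability by $C\sqrt{m^*\log(en_Z)/m}$.
\end{proof}

\begin{rem}
By Lemma~\ref{moments} and the Cauchy--Schwarz inequality, exact recovery with probability $1-4^{-q-1}$ implies the hypothesis of (a) with $\eta=1/2$. So for fixed $q$ and polynomial size, the two parts match up to polylogarithmic factors. Moreover, for fixed $q$ and $\eta$, a program that saves a factor $D^c$ over $m^*$ must have size $\exp(\Omega(D^{c/(3q+1)}))$.
\end{rem}

We end with completion, where Lemma~\ref{wide} is not available. Here we take the linear part of the primal solution as a function of $T$, in place of the linear part of the certificate. A weighted sum of any number of nuclear norms is the nuclear norm of one block diagonal matrix, so it counts as $J=1$ below.

\begin{thm}\label{completion}
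Let $T$ be the random tensor of a format with $q$ cores, all dense. Let $A$ reveal a uniformly random set of $m$ entries, independent of $T$. Consider a spectral program of size $N$ with $h(X)=f(\|X_1\|_*,\dots,\|X_J\|_*)$, where $J\ge1$ and $f$ is closed, convex and nondecreasing in each argument. If it recovers $T$ exactly with probability at least $1/2$, then
$$m\ge\frac{m^*}{C_q\,J^2\,\ell^{3q}},$$
where $C_q$ depends only on $q$.
\end{thm}

\begin{proof}
We may assume $m<D$. Let $\nu$ be the optimal value of \eqref{prog}, and let $t$ be a median of $\nu$ given $\err=0$. Put $\mathcal{K}=\{X:h(X)\le t\}$ and $\mathcal{C}=\{X_0:X\in\mathcal{K}\cap E\}$, so that $\prob(T\in\mathcal{C})\ge1/4$. For $\theta\ne0$, the variable $\langle T,\theta\rangle$ is a nonzero polynomial in Gaussians and vanishes with probability zero. Hence $\mathcal{C}$ spans $\R^D$, and its gauge is a seminorm. By Lemma~\ref{tools}(v) and Markov's inequality, there is $\lambda$, depending only on $q$, with $\prob(T\notin\lambda\mathcal{C})<3^{-q}/4$.

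We first construct a linear map into $E$. For $T\in\lambda\mathcal{C}$, let $X(T)$ be the point of $\lambda\mathcal{K}\cap E$ with $X_0=T$ that has least Frobenius norm. Choose an event $\Omega\subseteq\{T\in\lambda\mathcal{C}\}$ on which $X(T)$ is bounded and for which $\prob(\Omega^c)\le3^{-q}/4$. Lemma~\ref{moments} and the Cauchy--Schwarz inequality give $\Sigma:=\ex[TT^\top1_\Omega]\succeq I/2$. Define
$$L(\theta)=\ex\big[\langle T,\Sigma^{-1}\theta\rangle X(T)1_\Omega\big].$$
Then $L(\theta)\in E$ and $L_0(\theta)=\theta$ for every $\theta$. For $j\ge1$, let $\rho_j=\sup_\Omega\|X_j(T)\|_*$. Blocks with $\rho_j=0$ have $L_j=0$, and we omit them below. By Lemma~\ref{chaos}, the pencil with coefficients $\ex[T_\alpha X_j(T)1_\Omega]$ has $\mu\le\rho_j\Lambda$ in Lemma~\ref{ellipsoid}. Since $\|\Sigma^{-1}\|\le2$, there is $\Gamma_j$ with
$$\|L_j(\theta)\|_*\le\|\Gamma_j\theta\|_2,\qquad\|\Gamma_j\|_F\le2\rho_j\Lambda.$$

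Next, let $T'$ be $T$ with its unobserved entries set to zero. Then $AT'=AT$, $T'\ne T$ almost surely, and $\ex T'T'^\top=(m/D)I$. Hence the variable $Y=\sum_{j\ge1}\|L_j(T')\|_*/\rho_j$ satisfies
$$\ex Y\le2J\Lambda\sqrt{m/D}.$$
The set $\{z\ge0:f(z)\le t\}$ is closed, convex and stable under decreasing a coordinate. It therefore contains $0$, the points $(\rho_j/\lambda)\mathbf{e}_j$, and their convex hull. So if $Y\le1/\lambda$, then $L(T')$ is feasible for \eqref{prog} and $h(L(T'))\le t$. Up to a null set, this cannot happen on the event $\{\err=0,\ \nu\ge t\}$, which has probability at least $1/4$. By Markov's inequality,
$$\frac14\le\prob(Y>1/\lambda)\le2\lambda J\Lambda\sqrt{m/D}.$$
Substituting the value of $\Lambda$ completes the proof.
\end{proof}

\begin{rem}\label{limits}
It is essential that $E$ be a linear and not an affine subspace. The conditions $\|W\|_*\le1$ and $\tr W=1$ force $W\succeq0$, so affine constraints would admit the degree-four sum-of-squares relaxation of the unit rank-one tensors of order three. That relaxation has Gaussian width $n^{3/4}$ up to logarithms (\cite{hss}). By Lemma~\ref{tools}(iv), it gives approximate recovery from about $n^{3/2}$ measurements, whereas $m^*=n^2$. Theorem~\ref{mincut} thus separates polynomial-size spectral programs from polynomial-size semidefinite programs. We also note that Theorem~\ref{main} asserts only the existence of $B$, and that it yields approximate recovery even when the original program is exact. The powers of $\ell$ have not been optimized.
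\end{rem}

\end{document}
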